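# Stalling and Sharp Penalty Thresholds in the Exact Penalty Algorithm for Recourse-Constrained Stochastic Linear Programs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Yakowitz's analysis of exact penalty stochastic decomposition leaves open the case in which the incumbent changes finitely often and the penalty parameter tends to zero. For every reevaluation period $\tau\ge8$, we construct a problem with six variables and two scenarios on which, with probability 1, this case occurs and the last incumbent is not optimal. Every master program has a unique solution, and the failure persists if no cut is dropped. We then raise the factor $k/(k+1)$ in the penalty rule to a power $a$. With bounded random data, a strictly feasible point, and no cut dropping, stalling at a nonoptimal cost is excluded for all problems in $n\ge3$ variables and all tie-breaking rules exactly when $a<2/n$. For problems with a binding budget, and $\tau\ge8$, it is excluded in all dimensions exactly when $a<1$.

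## 1. INTRODUCTION

A recourse-constrained stochastic linear program asks for the cheapest first-stage decision whose expected second-stage cost stays within a budget. Its formulation is

$$
(\mathrm P)\qquad v^*=\min\{cx:\ x\in X,\ \ g(x):=E[Q(x,\omega)]-b\le0\},
$$

where $X\subset R^n$ and

$$
Q(x,\omega)=\min\{qr:\ Wr=\omega-Tx,\ r\ge0\}.
$$

Yakowitz [1] proposed an algorithm for (P) based on the stochastic decomposition (SD) method of Higle and Sen [2]. A master program minimizes $\sigma_kcx$ plus a cutting-plane estimate of the constraint violation. Its solution, the candidate, replaces the incumbent if it passes a decrease test. Whenever infeasibility is detected, $\sigma_k$ is multiplied by $k/(k+1)$.

The convergence theorem of [1] omits one case: the incumbent changes finitely often and $\sigma_k\to0$. That case is posed there as an open question associated with cut dropping, and the reported computations suggested that it might be harmless. We say that a run **stalls** if this case occurs and the last incumbent $\bar x$ has $c\bar x\ne v^*$.

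In this work we show that stalling occurs even when every cut is kept, and we determine how much the penalty rule must be slowed to exclude it. Let the factor be $(k/(k+1))^a$, so that $a=1$ in [1]. Call the budget **binding** if $v^*>\min_Xcx$. Under the standing assumptions of Section 2, the results are as follows.

1. If $a\ge1$ and the reevaluation period is at least 8, the algorithm stalls with probability 1 on a two-scenario problem with a binding budget. All master solutions and subproblem dual solutions are unique (Theorem 3.1).
2. If $n\ge3$ and $a\ge2/n$, a suitable choice among optimal vertices of the master programs makes the algorithm stall on some problem in $n$ variables. This happens with positive probability, at a point of maximum cost (Theorem 4.1).
3. If no cut is dropped, stalling has probability 0 when $n\ge2$ and $a<2/n$, and also when $a<1$ and the budget is binding (Theorem 5.1).

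The closest positive results concern SD with recourse in the objective, where a quadratic term permits master programs of bounded size [3, 4]. Cut dropping in Kelley's method [5] is studied in [6, 7]. None of these involves a vanishing weight on the objective. Leclère [8] gives an example in which sampled cuts that permanently overestimate cause a lasting error. In our first example, by contrast, the sampling error in every cut tends to zero. We know of no earlier resolution of the open case, or of either threshold.

Several ideas are borrowed. Placing candidates at separated points of a curved surface comes from the slow examples for Kelley's method due to Nemirovski and Nesterov (see [9, Section 3.3.2]). Lemma 5.2 adapts the packing argument of Dudley [10] and of Bronshtein and Ivanov [11]. The logarithmic subdivision in Lemma 5.3 is familiar from cap coverings of polytopes [12].

Section 2 describes the method. The two constructions are given in Sections 3 and 4, and the matching convergence results in Section 5.

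## 2. DESCRIPTION OF THE METHOD

As in [1], $X$ and $\Pi=\{\pi:\pi W\le q\}$ are compact polyhedra, $Q\ge0$, and some $x^\circ\in X$ has $g(x^\circ)<0$. We also assume that $\omega$ is bounded. If $V$ is the vertex set of $\Pi$, then $Q(x,\omega)=\max_{\pi\in V}\pi(\omega-Tx)$. We write $t_+=\max\{0,t\}$.

Let $V_k$ be the set of dual vertices found in the first $k$ iterations. To *compute a cut at $z$* in iteration $k$ is to choose $\pi_t^k\in V_k$ maximizing $\pi(\omega_t-Tz)$ for each $t\le k$, and to form

$$
\frac1k\sum_{t=1}^k\pi^k_t(\omega_t-Tx)-b .
$$

Let $\eta_k$ be the maximum of zero and the stored cuts, and let $P_k(x)=\sigma_kcx+\eta_k(x)$. The parameters are $\sigma_0\ge1$, $0<\mu<1$, $a>0$, and a positive integer $\tau$.

**Step 0.** Let $x_0=z_1$ minimize $P_0(x)=\sigma_0cx+(Q(x,E\omega)-b)_+$ on $X$. For $k=1,2,\dots$, repeat the following steps.

**Step 1.** Draw $\omega_k$ independently of the past. Solve the subproblem at $(z_k,\omega_k)$ and store its dual vertex $\pi_k$.

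**Step 2.** Compute a cut $\ell_k^k$ at $z_k$. Update each earlier cut by

$$
\ell_k^j(x)=\frac{k-1}k\,\ell_{k-1}^j(x)+\frac1k\big(\pi_k(\omega_k-Tx)-b\big). \tag{2.1}
$$

**Step 3.** If $\eta_k(z_k)>0$ or $\eta_k(x_{k-1})>0$, set $\sigma_k=(k/(k+1))^a\sigma_{k-1}$. Otherwise set $\sigma_k=\sigma_{k-1}$.

**Step 4.** Recompute the incumbent's cut at $x_{k-1}$ if $\ell_k^k$ exceeds it there, or if $\tau$ iterations have passed since it was last computed. For $x_0$ this count starts at iteration 0.

**Step 5.** Set $x_k=z_k$, with $\ell_k^k$ as the incumbent's cut, if

$$
P_k(z_k)-P_k(x_{k-1})<\mu\big(P_{k-1}(z_k)-P_{k-1}(x_{k-1})\big). \tag{2.2}
$$

Otherwise set $x_k=x_{k-1}$.

**Step 6.** Possibly drop cuts. Let $z_{k+1}$ minimize $P_k$ on $X$.

A dropping rule is **admissible** if it keeps the new cut, the incumbent's cut, and all cuts with positive multipliers in the preceding master program. The rule of [1] is admissible, and so is keeping every cut.

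Formula (2.1) is the update (2.4) of [1], read with the one dual vector that iteration $k$ pairs with $\omega_k$. In an **arbitrary update**, $\pi_k$ in (2.1) may be replaced by any element of $V_k$, separately for each cut. This includes reoptimizing over $V_k$ at $z_j$. Theorems 4.1(ii) and 5.1 hold for arbitrary updates.

Note that $\sigma_k\ge\sigma_0(k+1)^{-a}$, with equality if every iteration detects infeasibility.

## 3. A PROBLEM ON WHICH THE ALGORITHM STALLS

The update (2.1) tilts the old cuts. In the following problem the tilt drives the candidates around the optimal face, and each candidate violates the sampled constraint by at least $8/k$. Sampling errors can then push the incumbent into the interior of the feasible set, while $\sigma_k$ is too small to bring it all the way back.

Let $p=(y,u)\in R^4\times R$ range over

$$
Y=\{y\ge0,\ \ y_1+y_2+y_3+y_4\le5,\ \ -(1+y_1)/5\le u\le1\}.
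$$

Let $f$ be the maximum of two *floors* and four *walls*,

$$
f_\pm=\pm u,\qquad f_i=-16+4y_i-y_{i+1}+3y_{i+2}+3y_{i+3}\quad(i\bmod4).
$$

These six functions take values in $[-21,4]$ on $Y$. If exactly one of them is largest at $p$, its index is the **type** of $p$.

Let $a\ge1$ and $\tau\ge8$. Choose a multiple $K\ge200$ of $\tau$, and then $\kappa>0$ and $M\ge4$ with

$$
\sigma_0(K+1)^{-a}\kappa<1,\qquad (\sigma_0K^{-a}\kappa-1)M>1. \tag{3.1}
$$

For the values $a=1$, $\sigma_0=10$, $\tau=20$ used in [1], one may take $K=200$, $\kappa=20.05$, $M=500$.

Put $\Delta(p)=\sum_iy_i+1-u\in[0,7.2]$. The problem is

$$
X=\{(p,h):\ p\in Y,\ \ M(\Delta(p)-8)\le h\le2\},
$$

$$
cx=\kappa h,\qquad Q(x,\omega)-b=f(p)-h+\xi, \tag{3.2}
$$

where $\xi=\pm1$ with equal probabilities. Its standard form is in the Appendix. Here $g=f-h$ and $\min_Yf=0$, so $v^*=0$ and the budget is binding. Write $\bar\xi_k=(\xi_1+\dots+\xi_k)/k$.

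Define a sequence $(\iota_t)$ of period 8 by

$$
(\iota_K,\dots,\iota_{K+7})=(+,\,1,\,-,\,2,\,+,\,3,\,-,\,4),
$$

and for $K-8\le j\le k$ put

$$
C_k^j=j f_{\iota_j}+\sum_{t=j+1}^kf_{\iota_t}.
$$

We shall see that for $k\ge K$ the stored cuts have the form $C_k^j/k-h+\bar\xi_k$ with $j\ge K$. The master program then reduces to

$$
\rho=\min_{p\in Y}\ \max_{j\in J}\ C_k^j(p). \tag{3.3}
$$

**Lemma 3.1.** *Let $k\ge K+2$, and let $J\subseteq\{K,\dots,k\}$ contain the last two indices of floor type. Put $s=4$ if $\iota_{k+1}$ is a floor, and $s=8$ otherwise.*

*(a) Problem (3.3) has a unique solution $p$. Its type is $\iota_{k+1}$, and $-25\le\rho\le-10$. If $s=4$, then $kf(p)\le9$.*

*(b) The last two floor cuts have positive multipliers in every dual solution.*

*(c) The sequence $f_{\iota_t}(p)$ has period $s$, and $C_k^{k+1-s}(p)\ge C_k^j(p)$ for $k+1-s<j\le k$.*

**Proof.** We omit the subscript $k$. The floors alternate in sign, so their contribution to $\sum_{t=j+1}^kf_{\iota_t}$ is $0$ or $\pm u$.

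*Case 1: $\iota_k=i$ is a wall.* With $\hat u=f_{\iota_{k-1}}$,

$$
C^{k-1}=(k-1)\hat u+f_i,\qquad C^{k-3}=-(k-4)\hat u+f_{i-1}+f_i .
$$

The convex combination that eliminates $\hat u$ is $f_i+\lambda f_{i-1}$, where $\lambda=(k-1)/(2k-5)\in(0.5,0.51)$. Its $y$-coefficients are $4-\lambda$, $3\lambda-1$, $3+3\lambda$ and $3+4\lambda$, all positive. The maximum of the two cuts therefore has the unique minimizer

$$
y=0,\qquad \hat u=-16/(2k-5),
$$

with value $-16(1+\lambda)\in[-25,-24]$.

At this point every wall equals $-16$ and $k|u|\le9$. Every older floor cut is at most $9-48$, and every wall cut is at most $-16j+1$. Thus the point solves (3.3), and only the two displayed cuts are tight. The largest piece is $-\hat u=f_{\iota_{k+1}}$. This proves (a) and (c). Since $|u|<1/5$, the bounds on $u$ are slack, and stationarity in $u$ gives (b).

*Case 2: $\iota_k$ is a floor.* Let $\hat u=f_{\iota_k}$ and $i=\iota_{k-1}$, so that $\iota_{k+1}=i+1$. Then

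$$
C^k=k\hat u,\qquad C^{k-2}=-(k-3)\hat u+f_i .
$$

The convex combination that eliminates $\hat u$ is $\lambda f_i$, where $\lambda=k/(2k-3)$. For $4\le t\le5$, let $p(t)$ be given by

$$
y=te_{i+1},\qquad \hat u=-(16+t)/(2k-3).
$$

Both cuts equal $\rho(t)=-\lambda(16+t)\in[-11,-10]$ at $p(t)$, and $k|u|\le11$. Moreover,

$$
f_i=-16-t,\qquad f_{i+1}=4t-16\ge0,\qquad f_{i+2}=f_{i+3}=3t-16\le-1 .
$$

The sums of the last one, two, three and four walls are

$$
-16-t,\qquad 2t-32,\qquad 5t-48,\qquad 9t-64 .
$$

Hence a sum of any number of the last walls is at most $-19$. If that number is odd and at least 3, the sum is at most $-23$.

It follows that at $p(t)$ the older floor cuts of type $\iota_k$ are at most $-19$, and those of the opposite type are at most $11-23$. Cuts of types $i$, $i+2$, $i+3$ are at most $-j+1$. All of these lie strictly below $\rho(t)$.

The remaining cuts have $j=k-7-8m$ with $m\ge0$, and

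$$
C^j=jf_{i+1}+m(f_1+f_2+f_3+f_4)+f_{i+2}+f_{i+3}+f_i. \tag{3.4}
$$

Such a cut does not involve $u$. Its $y_{i+1}$-coefficient is $4j+9m+5$, and its other $y$-coefficients are at least $-j$. It lies below $\rho(4)$ at $p(4)$. Let $t^*$ be the largest $t\in[4,5]$ at which all cuts (3.4) with $j\in J$ are at most $\rho(t)$.

If $t^*=5$, then $p(5)$ is the unique solution of (3.3), because $f_i$ is minimized only at $y=5e_{i+1}$.

If $t^*<5$, some cut (3.4) with $j\in J$ is tight. Put $\theta=\lambda/(4j+9m+5)$. The function $(\lambda f_i+\theta C^j)/(1+\theta)$ is a convex combination of three stored cuts. Its $y_{i+1}$-coefficient is zero and its other $y$-coefficients are positive, so its minimum is $\rho(t^*)$. At any solution of (3.3), the other coordinates of $y$ therefore vanish and all three cuts equal $\rho(t^*)$. This forces $p=p(t^*)$.

In either event $C^{k-7}(p)\ge\rho$. For $t^*=5$ its value is positive, and for $t^*<5$ it is at least the tight cut (3.4). This proves (c). It also gives

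$$
(k-7)f_{i+1}(p)\ge-11+23>k|u|,
$$

so $p$ has type $i+1$.

Finally, the cuts (3.4) cannot carry all the dual weight, since decreasing $y_{i+1}$ lowers all of them. One floor multiplier is therefore positive, and stationarity in $u$ makes the other positive too. ∎

**Lemma 3.2.** *Under any admissible dropping rule and for every sample sequence, the following hold.*

*(a) Step 0 and all master programs have unique solutions, all subproblems at the candidates have unique dual solutions, and $\sigma_k=\sigma_0(k+1)^{-a}$.*

*(b) For $k\ge K+3$, the candidate $z_k$ has type $\iota_k$, $|h(z_k)-\bar\xi_{k-1}|\le25/(k-1)$, $\eta_{k-1}(z_k)=0$, and*

$$
\eta_k(z_k)=g(z_k)+\bar\xi_k\ge8/k. \tag{3.5}
$$

*If $\iota_k$ is a floor, then also $\eta_k(z_k)\le37/k$.*

*(c) For $k>K$, the incumbent's cut is recomputed exactly when $\iota_k$ is the type of $x_{k-1}$.*

**Proof.** *The first $K$ iterations.* Suppose that $k<K$ and that all candidates so far equal the point $y=0$, $u=1$, $h=-8M$. This point has type $+$ and is detected as infeasible. All cuts equal $u-h+\bar\xi_k$. Since $u\ge1-\Delta$,

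$$
P_k\ge(\sigma_k\kappa-1)h+u+\bar\xi_k\ge(\sigma_k\kappa-1)M(\Delta-8)+1-\Delta+\bar\xi_k .
$$

By (3.1), the same point is the unique minimizer of $P_k$. The argument also covers Step 0, with $\bar\xi_0=0$. Thus $z_1=\dots=z_K=x_0$. At iteration $K$ every cut corresponds to $C_K^K$, and the incumbent's cut is recomputed because $\tau$ divides $K$.

*Reduction to (3.3).* For $k\ge K$ we have $0<\sigma_k\kappa<1$. If the cuts are $C_k^j/k-h+\bar\xi_k$ for $j\in J$, then

$$
P_k(p,h)\ge\sigma_k\kappa\Big(\max_{j\in J}C_k^j(p)/k+\bar\xi_k\Big),
$$

with equality exactly when $h$ is the expression in parentheses. At every solution of (3.3) encountered below, this value of $h$ lies in $[-2.2,1]$, where the bounds on $h$ are slack. So the master solution is $(p,\rho/k+\bar\xi_k)$, and $\eta_k$ vanishes there. The cut multipliers sum to $\sigma_k\kappa$ and are proportional to multipliers of (3.3). Identical cuts may share a multiplier, and if it is positive, some copy is kept.

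*The next two masters.* At $k=K$ we minimize $Ku$. The unique solution is $y=5e_1$, $u=-6/5$, of type 1.

At $k=K+1$ the cuts are $Ku+f_1$ and $(K+1)f_1$. A convex combination with positive weights is $(K+1)(25u+f_1)/26$. On $Y$,

$$
25u\ge-5-5y_1,\qquad f_1\ge-21+5y_1+4(y_3+y_4).
$$

Hence the unique solution is $y=(4,1,0,0)$, $u=-1$, of type $-$. Neither cut alone is minimized there, so both multipliers are positive.

In both masters $\rho\le-10$. At both solutions, and at $x_0$, the largest piece exceeds all others by at least 1.

*Induction.* As long as (c) holds, recomputing the incumbent's cut only makes it a copy of the new cut. By (2.1), the stored cuts then have the asserted form. By admissibility and Lemma 3.1(b), they include the last two floor cuts, so Lemma 3.1 gives the next type. If $z_k$ comes from the solution $(p,\rho)$ of (3.3), then

$$
g(z_k)+\bar\xi_k=f(p)-\frac{\rho}{k-1}+(\bar\xi_k-\bar\xi_{k-1}),\qquad|\bar\xi_k-\bar\xi_{k-1}|\le\frac2k .
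$$

This yields the bounds in (b), and shows that $\sigma_k$ is reduced in every iteration.

It remains to carry (c) through the induction. Let the incumbent be $(p,h)$, with its cut last computed in iteration $j\ge K$. Its type is $\iota_j$, which recurs after $s\in\{4,8\}$ iterations. The periodic reevaluation cannot come sooner, since $\tau\ge8$. In iteration $j+r$, the new cut exceeds the incumbent's cut at the incumbent exactly when

$$
D(j,r)=j\big(f_{\iota_j}-f_{\iota_{j+r}}\big)(p)+\sum_{t=j+1}^{j+r}\big(f_{\iota_t}-f_{\iota_{j+r}}\big)(p)
$$

is negative. Note that $D(j,r)=C_k^j(p)-C_k^{j+r}(p)$ for every $k\ge j+r$.

Since $f_{\iota_j}$ is the strictly largest piece at $p$, we have $D(j,s)<0$. Now let $0<r<s$. For the three initial points, $D(j,r)\ge K-7\cdot25>0$. Any other incumbent solved some master $k_0\ge K+2$. Lemma 3.1(c) gives $D(k_0+1-s,r)\ge0$, and its periodicity statement gives $D(j'+s,r)>D(j',r)$ for $j'\equiv k_0+1\pmod s$. Thus $D(j,r)>0$, which proves (c). ∎

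**Theorem 3.1.** *Let $a\ge1$ and $\tau\ge8$, and let $\sigma_0$ and $\mu$ be arbitrary. On problem (3.2), under the update (2.1) and any admissible dropping rule, the algorithm stalls with probability 1. The last incumbent is strictly feasible and costs more than $v^*$.*

**Proof.** With probability 1, $\bar\xi_k\to0$ and the random walk $k\bar\xi_k$ is unbounded above. Fix such a sequence. By Lemma 3.2, $\sigma_k\to0$ and $h(z_k)\to0$.

Put $\beta_k=\kappa(\sigma_k-\mu\sigma_{k-1})$. For large $k$ these numbers lie in $(0,1)$, decrease, and are $O(1/k)$. With $x=x_{k-1}$, the test (2.2) reads

$$
\eta_k(z_k)+\beta_k\big(h(z_k)-h(x)\big)<\eta_k(x)-\mu\eta_{k-1}(x). \tag{3.6}
$$

Let $G=g(x)+\bar\xi_k$. By Lemma 3.2(c), the incumbent's cut has been updated at most seven times since it was computed. Therefore

$$
G-175/k\le\eta_k(x)\le G_+,\qquad\eta_{k-1}(x)\le G_++2/k. \tag{3.7}
$$

Suppose that $\iota_k$ is a floor. If (3.6) holds, then $g(x_k)+\bar\xi_k\le37/k$. If it fails, then (3.7) gives $(1-\mu)G_+=O(1/k)$. Hence there is a constant $C$ such that

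$$
g(x_k)\le(C-k\bar\xi_k)/k
$$

at every second iteration. Put $\Phi_k=g(x_k)+\beta_kh(x_k)$. It follows that $g(x_k)<0$ and $\Phi_k<0$ for infinitely many $k$.

Assume that the incumbent changes infinitely often. Then $h(x_k)\to0$, so by (3.5) the left side of (3.6) is eventually positive. Acceptance then requires $0<\eta_k(x)\le G$. Whether or not $z_k$ is accepted, we obtain

$$
\Phi_k\le g(x_{k-1})+\beta_kh(x_{k-1})
$$

for all large $k$. Since $f\ge0$, we have $\Phi_{k-1}\ge-(1-\beta_{k-1})h(x_{k-1})$. Thus $\Phi_{k-1}<0$ implies $h(x_{k-1})>0$, and then $\Phi_k\le\Phi_{k-1}$. Consequently $\limsup\Phi_k<0$. This contradicts $\Phi_k\ge-|h(x_k)|\to0$.

There is therefore a last incumbent $\bar x=(p,h)$, and $g(\bar x)<0$. Hence $h>f(p)\ge0$ and $c\bar x>0=v^*$. ∎

## 4. A LOWER BOUND IN EVERY DIMENSION $n\ge3$

When the budget is not binding, much slower penalty rules can fail. We treat two settings together:

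- (i) $n\ge3$, the update is (2.1), and $e=n$;
- (ii) $n\ge5$, the update is arbitrary, and $e=n-2$.

Let $d=n-2$ and $x=(v,y,h)\in X=[-4,4]\times[0,1]^d\times[0,1]$. Put $H=22/(1-\mu)$ and

$$
cx=\kappa h,\qquad Q(x,\omega)-b=|v|+\frac1d\sum_{i=1}^d|y_i-\zeta|-2-Hh+\xi. \tag{4.1}
$$

Here $\zeta$ is uniform on $(0,1)$. Independently, $\xi$ equals $-M$, $0$, $2M$ with probabilities $\frac12,\frac14,\frac14$. The constants $M$ and $\kappa$ are chosen below. Since $E\xi=0$, we have $v^*=0$.

Let $g_k$ be the average of $Q(\cdot,\omega_t)-b$ over $t\le k$. Every cut of iteration $k$ is at most $g_k$. It has the form $\psi(v,y)-Hh+\bar\xi_k$ with $-7\le\psi\le3$. If $|\bar\xi_k|\le\frac12$, then $g_k(0,y,0)<0$, so the solution set of the master is the polytope

$$
Z_k=\{x\in X:\ h=0,\ \eta_k(x)=0\}.
$$

Put $m=m_k=\lceil k^{1/e}\rceil$ and $\varepsilon_k=1/(16dm^2)$. Call $k$ **regular** if $m\ge5$ and the middle half of each interval $[i/m,(i+1)/m]$, $0\le i<m$, contains at least $k/(4m)$ of $\zeta_1,\dots,\zeta_k$.

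**Lemma 4.1.** *If $k$ is regular and $|\bar\xi_k|\le\frac12$, then $Z_k$ has a vertex at which $g_k\ge\varepsilon_k$, whatever the earlier candidates were.*

**Proof.** For $y\in\{0,1/m,\dots,1\}^d$, define $v(y)\in[\frac12,3]$ by $g_k(\pm v(y),y,0)=\varepsilon_k$. Fix a sign $s$, and consider the $(m+1)^d$ points $(sv(y),y,0)$.

For $\alpha\le\zeta\le\alpha'$,

$$
\tfrac12|\alpha-\zeta|+\tfrac12|\alpha'-\zeta|-\big|\tfrac12(\alpha+\alpha')-\zeta\big|=\min\{\zeta-\alpha,\ \alpha'-\zeta\}.
$$

Apply this to a coordinate of $y$ in which two of our points differ. By regularity and convexity, the value of $g_k$ at their midpoint is at most

$$
\varepsilon_k-\frac1d\cdot\frac1{4m}\cdot\frac1{4m}=0 .
$$

Consequently each cut is positive at no more than one of the points.

In setting (ii) there are at most $k+1<(m+1)^d$ cuts, so one of the points lies in $Z_k$.

In setting (i), put $w=\lceil k\varepsilon_k\rceil\le k/2$. Each dual vector represents $|v|$ by $v$ or by $-v$. Choose $s$ so that at least $w$ of $\pi_{k-2w+1},\dots,\pi_k$ use $-sv$. At our points, each of these vectors underestimates $Q$ by at least $2v(y)\ge1$. By (2.1), a cut that was not computed or recomputed in the last $2w$ iterations is at most $\varepsilon_k-w/k\le0$ at all the points. The number of other cuts is at most

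$$
4w\le m^d/4+4<(m+1)^d,
$$

because $k\le m^{d+2}$. Again one of the points lies in $Z_k$.

Finally, the convex function $g_k$ attains its maximum over $Z_k$ at a vertex. ∎

**Theorem 4.1.** *Let $\sigma_0$, $\mu$, $\tau$ be arbitrary, and suppose that either*

*(i) $n\ge3$, $a\ge2/n$, and the update is (2.1); or*

*(ii) $n\ge5$, $a\ge2/(n-2)$, and the update is arbitrary.*

*Then there are a problem in $n$ variables and a nonanticipating rule for choosing a vertex of each master's solution set with the following property. Under any admissible dropping rule, the algorithm stalls with positive probability at a maximizer of $cx$ over $X$.*

**Proof.** For large $k$, Chernoff's inequality bounds the probability that $k$ is not regular by $m_k\exp(-k/(16m_k))$. This is summable. Also $k\varepsilon_k\to\infty$, since $e\ge3$. Choose $K\ge2^{d+1}+3$ so that $k\varepsilon_k\ge4$ for $k\ge K$ and, with positive probability, all $k\ge K$ are regular.

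Put $M=K(H+8)$. Choose $K'>K$ so that $k\varepsilon_k\ge2(M+2)$ for $k\ge K'$. Consider the event

$$
\xi_1=\xi_K=-M,\qquad\xi_{K-2}=2M,\qquad\xi_k=0\ \text{ for all other }k\le K',
$$

$$
|\bar\xi_k|\le\tfrac12\ \text{ for all }k>K'.
$$

By the strong law, it has positive probability if $K'$ is large enough. It is independent of the $\zeta_t$. We work on its intersection with the event that all $k\ge K$ are regular.

Since $a\ge2/e$ and $\varepsilon_k\ge k^{-2/e}/(64d)$, we can choose $0<\kappa\le1/\sigma_0$ with

$$
\sigma_0\kappa\Big(\frac{K+1}{k+2}\Big)^a\le\frac{\varepsilon_k}4\qquad(k\ge K). \tag{4.2}
$$

Step 0 gives $h(x_0)=0$. For $k\le K-3$ all cuts are negative, so the whole face $h=0$ solves the master. Let the rule visit all $2^{d+1}$ vertices of this face. The subproblems then produce every sign pattern of $(v,y_1-\zeta,\dots,y_d-\zeta)$. Every later new cut is therefore exact for $g_k$ at its candidate.

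For $k=K-2$ and $k=K-1$ we have $\bar\xi_k\ge H+8$, and all cuts are positive on $X$. Hence $h(z_{K-1})=h(z_K)=1$. In iteration $K-1$, the left side of (2.2) is at most $11-H$, and the right side is at least $-\mu(H+10)$. The candidate is accepted, since $(1-\mu)H=22$. It follows that $h(x_K)=1$, and that $\eta_k(x_K)=0$ for all $k\ge K$.

For $k\ge K$, let $z_{k+1}$ be a vertex given by Lemma 4.1. Then

$$
\eta_{k+1}(z_{k+1})\ge\frac{k\varepsilon_k-2+\xi_{k+1}}{k+1}\ge\frac{\varepsilon_k}4 .
$$

Thus $\sigma_k$ is reduced in every iteration after $K$. By (4.2),

$$
P_{k+1}(z_{k+1})-P_{k+1}(x_K)\ge0>-\mu\sigma_k\kappa=\mu\big(P_k(z_{k+1})-P_k(x_K)\big).
$$

So $x_K$ is never replaced. ∎

Part (ii) includes $a=1$. The negative answer to the open case therefore does not depend on which dual vector is used to update old cuts.

## 5. CONVERGENCE ANALYSIS

In this section no cut is dropped, the update is arbitrary, and ties are broken in any nonanticipating way. We work on the event that $\sigma_k\to0$ and that there is a last incumbent $\bar x$. Null sets are discarded.

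The sets $V_k$ eventually equal some $\bar V\subseteq V$. Put

$$
\bar Q(x,\omega)=\max_{\pi\in\bar V}\pi(\omega-Tx),\qquad F_k(x)=\frac1k\sum_{t\le k}\bar Q(x,\omega_t)-b .
$$

The strong law, applied to each of the finitely many possible sets $\bar V$, shows that $F_k$ converges uniformly on $X$ to $F_\infty=E_\omega\bar Q(\cdot,\omega)-b\le g$. All cuts of iteration $k$ are at most $F_k$. For large $k$ we have $\ell_k^k(z_k)=F_k(z_k)$ and $F_k(x^\circ)\le-\gamma$, where $\gamma=-g(x^\circ)/2$.

Let $X'$ be a coordinate box containing $X+[-1,1]^n$. Let $B\ge1$ bound $\|\pi T\|$ and $|\pi(\omega-Tx)-b|$ for all $\pi\in V$, $x\in X'$ and $\omega$. In iteration $k$, the function $F_k$ and every cut that is only updated change by at most $2B/k$ on $X'$.

**Lemma 5.1.** *(a) For large $k$, $\eta_k(z_{k+1})=0$ and $cz_{k+1}\le\min\{cx:x\in X,\ F_k(x)\le0\}$.*

*(b) There is a subsequence along which $\eta_k(z_k)\to0$. Along any such subsequence,*

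$$
cz_k\to v^*=\min\{cx:\ x\in X,\ F_\infty(x)\le0\}.
$$

**Proof.** (a) Suppose that $\eta_k(z)>0$. Moving a small fraction $\theta$ of the way to $x^\circ$ lowers $\eta_k$ by at least $\theta\gamma$ and raises $\sigma_kcx$ by $O(\theta\sigma_k)$. So $z$ does not minimize $P_k$ for large $k$. The second assertion follows because $F_k(x)\le0$ implies $\eta_k(x)=0$.

(b) Fix $\varepsilon>0$. Among a sufficiently large fixed number of consecutive candidates, two, say $z_i$ and $z_j$ with $i<j$, are within distance $\varepsilon$. Then

$$
F_j(z_j)\le\ell_{j-1}^i(z_j)+2B\varepsilon+o(1)\le2B\varepsilon+o(1)
$$

as $i\to\infty$. This gives the subsequence.

Let $z$ be an accumulation point of any such subsequence, and let $\bar v\le v^*$ be the minimum in (b). Then $F_\infty(z)\le0$. Part (a) and strict feasibility of $x^\circ$ give $cz\le\bar v$.

As in [2], we also have $F_\infty(z)=g(z)$. To see this, let $U,U'$ be rational balls with $\Pr(\omega\in U')>0$. By the conditional Borel–Cantelli lemma, if $z_k\in U$ infinitely often, then almost surely $(z_k,\omega_k)\in U\times U'$ infinitely often. Since $\bar Q=Q$ at every $(z_k,\omega_k)$, continuity gives $\bar Q(z,\cdot)=Q(z,\cdot)$ on the support of $\omega$. Hence $z$ is feasible, and $v^*\le cz\le\bar v\le v^*$. ∎

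To obtain a rate, consider a window $k<i\le k+w$ with $k$ large. Put

$$
F=F_k,\qquad\ell_i=\ell_i^i,\qquad\delta=2Bw/k,
$$

and assume that $\delta\le\gamma$. Let $v_\delta=\min\{cx:x\in X,\ F(x)\le-\delta\}$. Lemma 5.1(a) and the bound on one-step changes give

$$
\ell_i\le F+\delta\ \text{ on }X',\qquad\ell_i(z_i)\ge F(z_i)-\delta,\qquad\ell_i(z_j)\le\delta\ \ (i<j),\qquad cz_i\le v_\delta. \tag{5.1}
$$

For $100\delta\le L\le B$, let $I(L)$ be the set of indices in the window with $L<\ell_i(z_i)\le1.1L$. Then

$$
0.99L\le F(z_i)\le1.11L\qquad(i\in I(L)). \tag{5.2}
$$

The constants implied in the next two lemmas depend only on the problem.

**Lemma 5.2.** *If $n\ge2$ and $c\ne0$, then $|I(L)|=O\big(L^{-(n-2)/2}\log(2B/L)\big)$.*

**Proof.** Let $i\in I(L)$. Moving $z_i$ a fraction $\min\{1,3L/\gamma\}$ of the way to $x^\circ$ gives a point with $F\le-\delta$. Thus $v_\delta-O(L)\le cz_i\le v_\delta$. Split $I(L)$ into $O(1)$ groups, the points of each lying within $L/(100B)$ of a hyperplane orthogonal to $c$.

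Fix a group. Let $y_i\in R^{n-1}$ be the projection of $z_i$ on its hyperplane, in orthonormal coordinates. Let $s_i$ be the gradient of $\ell_i$ restricted to that hyperplane. By (5.1) and (5.2),

$$
s_i(y_i-y_j)\ge0.97L,\qquad s_j(y_j-y_i)\ge-0.14L\qquad(i<j). \tag{5.3}
$$

Except possibly for the last index of the group, $\alpha_i=\|s_i\|_\infty$ lies between a constant multiple of $L$ and $B$. Split these indices into $O(\log(2B/L))$ classes. In each class, the $\alpha_i$ agree within a factor 2, and the norm is attained in the same coordinate with the same sign.

After relabeling and reflecting coordinates, write $s_i=\alpha_i(u_i,1)$ and $y_i=(y_i',y_i'')$. Divide the two inequalities (5.3) by $\alpha_i$ and $\alpha_j$ and add them. This gives

$$
(u_i-u_j)(y_i'-y_j')\ge\frac{0.97L}{\alpha_i}-\frac{0.14L}{\alpha_j}\ge\frac L{2B}.
$$

The points $u_i+y_i'$ are therefore at least $\sqrt{2L/B}$ apart. They lie in a bounded subset of $R^{n-2}$, so each class has $O(L^{-(n-2)/2})$ members. ∎

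The next lemma uses the fact that $T$ is fixed, so that the kinks of all sampled recourse functions have normals in one finite set.

**Lemma 5.3.** *If the budget is binding and $k$ is large, then $|I(L)|=O\big((\log(2B/L))^{|V|^2+2n}\big)$.*

**Proof.** Assume that $I(L)$ is nonempty, and let $Z$ be the convex hull of the $z_i$, $i\in I(L)$. We first show that

$$
-\delta\le F\le1.11L\quad\text{on }Z. \tag{5.4}
$$

The upper bound follows from convexity. For the lower bound, let $\hat x$ minimize $cx$ on $X$. Lemma 5.1(b) and uniform convergence give $v_\delta>c\hat x$ for large $k$. If $x\in Z$ had $F(x)<-\delta$, a small step toward $\hat x$ would keep $F\le-\delta$ and give a cost below $v_\delta$. This is impossible.

Let $z^\circ$ be the centroid of $Z$. For $t\le k$, choose $\pi_t^\circ\in\bar V$ attaining $\bar Q(z^\circ,\omega_t)$, and let $\ell^\circ$ be the resulting affine support of $F$. By the classical centroid inequality [13],

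$$
x'=z^\circ-(x-z^\circ)/n\in Z\qquad\text{for every }x\in Z .
$$

Since $\ell^\circ(x)=(n+1)\ell^\circ(z^\circ)-n\ell^\circ(x')$, (5.4) shows that $G=F-\ell^\circ\ge0$ is at most $2(n+1)L$ on $Z$.

We now extend this bound to a polytope with a bounded number of facets. Let $\mathcal N$ consist of the vectors $(\pi'-\pi)T$, for $\pi,\pi'\in\bar V$, and the $2n$ signed coordinate vectors. Put

$$
Z'=\Big\{x:\ \nu x\le\max_{z\in Z}\nu z+L/B\ \text{ for all }\nu\in\mathcal N\Big\}\subseteq X' .
$$

Define

$$
G_{\pi\pi'}(x)=\frac1k\sum_{t:\ \pi_t^\circ=\pi'}\big((\pi-\pi')(\omega_t-Tx)\big)_+ .
$$

Then $G_{\pi\pi'}\le G\le\sum_{\pi,\pi'}G_{\pi\pi'}$. Each $G_{\pi\pi'}$ is a nondecreasing, 1-Lipschitz function of the scalar $(\pi'-\pi)Tx$. Therefore

$$
0\le G\le\Gamma L\ \text{ on }Z',\qquad\Gamma=(2n+3)|V|^2. \tag{5.5}
$$

At each $z_i$, the slacks in the inequalities defining $Z'$ lie between $L/B$ and a constant. Put $\theta=1/(6\Gamma)$, and classify the $z_i$ by the values of all their slacks up to a factor $1+\theta$. The number of classes satisfies the asserted bound. We show that no class has two members.

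Suppose that $z_i$ and $z_j$, with $i<j$, are in one class. Then $x^\pm=z_i\pm(z_j-z_i)/\theta$ belong to $Z'$. By (5.1), the convex function $R=F+\delta-\ell_i$ is nonnegative on $Z'$, and $R(z_i)\le2\delta$. Since $R-G$ is affine, (5.5) gives

$$
R(x^+)+R(x^-)-2R(z_i)=G(x^+)+G(x^-)-2G(z_i)\le2\Gamma L .
$$

Hence $R(x^+)\le3\Gamma L$, and convexity yields

$$
R(z_j)\le R(z_i)+\theta R(x^+)\le0.52L .
$$

But (5.1) and (5.2) give $R(z_j)\ge F(z_j)\ge0.99L$, a contradiction. ∎

**Theorem 5.1.** *Suppose that no cut is dropped, and that either $n\ge2$ and $a<2/n$, or the budget is binding and $a<1$. Then stalling has probability 0, for arbitrary updates and any nonanticipating tie-breaking.*

*If Step 1 also stores a dual solution at $(x_{k-1},\omega_k)$, then in the open case of [1] the last incumbent is almost surely an optimal solution of (P).*

**Proof.** The incumbent's cut is recomputed at least every $\tau$ iterations. Hence both $\eta_j(\bar x)$ and $\eta_{j-1}(\bar x)$ equal $F_j(\bar x)_++O(1/j)$. For large $j$ the test (2.2) fails, and Lemma 5.1(a) gives

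$$
(\sigma_j-\mu\sigma_{j-1})\,c(\bar x-z_j)+(1-\mu)F_j(\bar x)_+\le\eta_j(z_j)+O(1/j). \tag{5.6}
$$

Passing to the limit along the subsequence of Lemma 5.1(b), we obtain $F_\infty(\bar x)\le0$. Thus $c\bar x\ge v^*$.

For the reverse inequality we may assume that $c\ne0$. Choose $a'>a$ with $a'<2/n$ in the first case and $a'<1$ in the second. Take $w=\lceil k^{1-a'}\rceil$, so that $\delta$ has order $k^{-a'}$.

The indices in the window with $\ell_i(z_i)>100\delta$ are covered by $O(\log k)$ sets $I(L)$. In the first case, Lemma 5.2 bounds their number by $O(k^{a'(n-2)/2}\log^2k)$. In the second, Lemma 5.3 bounds it by a power of $\log k$. Either bound is $o(w)$. There is therefore a subsequence along which

$$
\eta_j(z_j)=O(j^{-a'})=o(\sigma_j).
$$

Also $1/j=o(\sigma_j)$ and $\sigma_{j-1}/\sigma_j\to1$. Divide (5.6) by $\sigma_j$ and omit the nonnegative second term. Lemma 5.1(b) then gives $(1-\mu)(c\bar x-v^*)\le0$. Hence $c\bar x=v^*$.

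Storing additional dual vertices changes none of these arguments. If the subproblem is also solved at the incumbent, the last paragraph of the proof of Lemma 5.1 applies to $\bar x$ and gives $g(\bar x)=F_\infty(\bar x)\le0$. ∎

Combining Theorems 3.1, 4.1 and 5.1 gives the thresholds.

**Corollary 5.1.** *Let the update be (2.1), and let no cut be dropped.*

*(a) For each $n\ge3$, stalling has probability 0 for all problems in $n$ variables and all tie-breaking rules if and only if $a<2/n$.*

*(b) If $\tau\ge8$, stalling has probability 0 for all problems with a binding budget if and only if $a<1$.*

## 6. CONCLUSIONS AND EXTENSIONS

The convergence theorem of [1] cannot be extended to its remaining case. Keeping every cut does not help, and neither does any choice of tie-breaking rule. For binding budgets, the published exponent $a=1$ is exactly the first value at which stalling becomes possible with all cuts kept. Without a binding budget, no positive exponent is safe in all dimensions under arbitrary tie-breaking.

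For the algorithm without the additional subproblem, Theorem 5.1 shows that the last incumbent has optimal cost and is feasible with respect to the dual vertices that were found. We have not shown true feasibility in that setting.

Both examples have more than one optimal solution. It remains open whether $a=1$ can stall when the optimal solution is unique and all cuts are kept. The quadratic master program suggested in [1] is also not covered by our results.

## APPENDIX. STANDARD FORM OF THE TWO PROBLEMS

For problem (3.2), take $b=4$ and

$$
Q(x,\omega)=\min\{r_0:\ r_0-r_\iota=f_\iota(p)-h+\xi+4\ \text{ for each of the six types }\iota,\ \ r\ge0\}.
$$

Only the right-hand side is random, and $\Pi=\{\pi\ge0:\sum_\iota\pi_\iota\le1\}$ is compact. Since $f-h+\xi+4\ge1$ on $X$, this expression equals $Q$. At a point of type $\iota$, the unique dual solution is the corresponding unit vector.

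For problem (4.1), take $b=H+M+3$, so that

$$
Q(x,\omega)=|v|+\frac1d\sum_{i=1}^d|y_i-\zeta|+|b-2-Hh+\xi| .
$$

This is a simple recourse problem with $W=[I,-I]$ and fixed $T$, and $\Pi$ is a box. The argument of the last absolute value is always positive. The dual vertices that occur therefore correspond to the $2^{d+1}$ sign patterns used in Section 4.
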